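\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Ha}{\mathcal H^{d-1}}
\newcommand{\La}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\cc}{\mathsf c}
\newcommand{\uu}{\mathbf u}
\newcommand{\ww}{\mathbf w}
\newcommand{\UU}{\mathbf U}
\newcommand{\WW}{\mathbf W}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
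\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The interface symbol of block Jacobi/Gauss--Seidel and small-overlap Schwarz preconditioners for second-order elliptic GLT sequences,\\ with applications to outliers, coarse spaces and iteration counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block Jacobi (BJ), block Gauss--Seidel (BGS), additive Schwarz (AS) and multiplicative Schwarz (MS) preconditioners with small overlap reproduce the symbol of a generalized locally Toeplitz (GLT) sequence. This suggests that the preconditioned eigenvalues cluster at $1$, but it says nothing about the outliers, which decide the speed of convergence. We determine the asymptotic distribution of the outliers in every dimension $d\ge2$. The matrices are banded, Hermitian and $H^1$-coercive, with a continuous matrix-valued symbol and mesh width $1/n$. The overlap is a fixed number of mesh layers. The decomposition is piecewise smooth in a precise sense, and may have curved interfaces and cross points. We prove that the counting measure of the outliers, divided by $n^{d-1}$, converges to a surface integral of the singular value distribution of an explicit function, the interface symbol. This includes the non-normal BGS/MS matrices, and it gives the exact asymptotic dimension of the smallest coarse space that achieves a prescribed convergence factor (outside a countable set of factors). Suppose in addition that the interface contains one axis-parallel flat patch, near which the coefficients are Lipschitz continuous and the symbol is singular at frequency zero. We then prove that conjugate gradients, with BJ/AS or symmetrized BGS/MS and the best correction of rank $K<n^{d-1}$, need a worst-case number of iterations of exact order $n^{1/2}(K+1)^{-1/(2d-2)}$.
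\end{abstract}

\section{Introduction}

Let $A_n$ be the matrix of an elliptic problem in $d$ variables, discretized with mesh width $1/n$. After scaling, $\{A_n\}_n$ is typically a generalized locally Toeplitz (GLT) sequence. It has a symbol $\kappa(x,\theta)$, which describes all but $o(n^d)$ of the eigenvalues \cite{GLT}. The practical hope attached to this theory is the following:
\begin{quote}
{\em One should be able to read the performance of a preconditioned iteration from the symbol.}
\end{quote}

Garoni, Rifqui and Serra-Capizzano \cite{GRS} pursued this hope for the four classical preconditioners of domain decomposition: block Jacobi (BJ), block Gauss--Seidel (BGS), additive Schwarz (AS) and multiplicative Schwarz (MS). They proved that all four have symbol $\kappa$ when the overlap vanishes in the limit. From this they predicted fast convergence, and they observed bounded iteration counts in a one-dimensional experiment; see also \cite{GLH,RRS1,RRS2}. However, the preconditioned matrices then have symbol $I$ whatever the equation, the discretization and the shape of the subdomains. Everything that separates a fast method from a slow one is hidden in the $o(n^d)$ outliers. Their number and asymptotic behavior are singled out in \cite[Section~3]{RRS2} as a further difficult problem.

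We solve this problem for banded, Hermitian, $H^1$-coercive sequences with continuous symbol (Definition~\ref{d:ell}), in dimension $d\ge2$, when each subdomain is enlarged by a fixed number $v\ge0$ of mesh layers. The outliers have a symbol of their own, which lives on the interface $\Gamma$. It is computed from the restrictions of $\kappa(x,\cdot)$ to lines parallel to the normal $\omega$, and its singular values define a measure $\mu_{x,\omega}$ on $[0,1]$. Our main results are the following.
\begin{itemize}[leftmargin=*]
\item {\em Distribution of the outliers} (Theorem~\ref{t:main}). Take a tame partition (Definition~\ref{d:tame}); curved interfaces, corners and cross points are allowed. For every continuous $F$ with $F(1)=0$, the eigenvalues $\lambda_l$ of the BGS/MS preconditioned matrix satisfy
\[
\lim_{n\to\infty}\frac1{n^{d-1}}\sum_lF(\lambda_l)=\int_\Gamma\int_0^1F(1-\rho^2)\dd\mu_{x,\omega(x)}(\rho)\dd\Ha(x).
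\]
For BJ/AS the integrand is $F(1-\rho)+F(1+\rho)$, and the overlap adds an atom at $2$. With a different normalization, the theorem also covers periodic decompositions in which both the number of subdomains and the number of unknowns in each tend to infinity.
\item {\em Sharp iteration counts} (Theorem~\ref{t:cg}). Suppose that the interface of a tame partition contains an axis-parallel flat patch, near which the coefficients are Lipschitz continuous and $\kappa(x,0)$ is singular, as it is for a differential operator. Combine BJ/AS or symmetrized BGS/MS with the best correction of rank $K<n^{d-1}$. Then the worst-case number of preconditioned conjugate gradient (PCG) iterations has exact order $n^{1/2}(K+1)^{-1/(2d-2)}$.
\end{itemize}
The first result gives the asymptotic dimension of optimal coarse spaces, including the constant (Corollary~\ref{c:coarse}). The second shows that the bounded iteration counts seen in dimension one do not persist in higher dimension. Under its hypotheses, they are recovered only by a correction whose rank is proportional to the number of interface unknowns.

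We now describe the closest earlier work outside GLT theory. For two subdomains, the eigenvalues $1\pm\rho$ and $1-\rho^2$ come from the geometry of two subspaces \cite{Halmos,BM}. For constant coefficients on half-spaces or strips, $\rho$ is found by Fourier analysis \cite{Gander}, and such computations are widely used as a guide in general geometries. Theorem~\ref{t:main} gives a precise sense in which this practice is correct. Surface terms in Szeg\H o asymptotics are known for functions of one truncated operator \cite{Widom,Dietlein}. Here several truncations interact through their inverses, and the symbol may vanish, so that the inverses have no uniform off-diagonal decay. Sharp condition number bounds for small overlap are in \cite{DW,Brenner}, and spectral coarse spaces are studied in \cite{GenEO}. The upper bound in Theorem~\ref{t:cg} uses standard arguments of this kind. The main point of that theorem is the lower bound, which does not follow from a condition number: one must show that the small eigenvalues leave no large gaps. Corollary~\ref{c:nonopt} is a Schwarz counterpart of the negative result of \cite{ST} for multilevel circulant-like preconditioners.

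Sections~\ref{s:ell} and~\ref{s:prec} introduce the matrices, the decompositions and the preconditioners. Section~\ref{s:symb} defines the interface symbol. Section~\ref{s:prel} contains the auxiliary lemmas, and Section~\ref{s:main} the two main theorems with their proofs. Applications follow in Section~\ref{s:app}, and open questions in Section~\ref{s:concl}.

\section{Elliptic GLT sequences}\label{s:ell}

The integers $d\ge2$, $s\ge1$, $r\ge1$, $v\ge0$ and $\nu\ge2$ are fixed. The letters $c,C$ denote positive constants independent of $n$. We put $Q_R=\{-R,\ldots,R\}^d$ and $\T=\R/2\pi\Z$, and $|\theta|$ is the distance from $\theta\in\T^d$ to $0$. Vectors are indexed by subsets of $\Z^d$ and have entries in $\C^s$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the $1$-norm of a vector or the trace norm of a matrix. We set $\|\nabla u\|^2=\sum_k\sum_{a=1}^d|u_{k+e_a}-u_k|^2$.

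If $f$ is a matrix-valued function on $\T^d$ or $\T$ with Fourier coefficients $f_k$, then $\La(f)=[f_{k-l}]$ is the Laurent operator on the whole lattice, and $T_n(f)$ is its Toeplitz section with $n$ points per direction. For $f\ge0$ we put $\langle u,w\rangle_f=w^*\La(f)u$, with norm $\|\cdot\|_f$.

Let $D\subset\R^d$ be bounded and open, and let $\Z^d\cap nD\subseteq G_n\subseteq\Z^d\cap n\overline D$.

\begin{definition}[\textbf{elliptic GLT sequence}]\label{d:ell}
Hermitian matrices $A_n=[(A_n)_{kl}]_{k,l\in G_n}$ with $s\times s$ blocks form an elliptic GLT sequence with symbol $\kappa(x,\theta)=\sum_{j\in Q_r}\kappa_j(x)\e^{\ii j\cdot\theta}$ if the following hold.
\begin{enumerate}[leftmargin=32pt,nolistsep]
\item[\textbf{E1.}] $\|A_n\|\le1$, and $(A_n)_{kl}=0$ if $k-l\notin Q_r$.
\item[\textbf{E2.}] Every vector $u$ on $G_n$ has an extension $\tilde u$ to $\Z^d$, depending linearly on $u$, such that
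$\|\nabla\tilde u\|^2+n^{-2}\|\tilde u\|^2\le C_*\,u^*A_nu$, with $C_*$ independent of $n$.
\item[\textbf{E3.}] Each $\kappa_j$ is continuous on $D$, and $(A_n)_{k+j,k}-\kappa_j(k/n)\to0$ uniformly for $k/n$ in compact subsets of $D$.
\end{enumerate}
\end{definition}

We often write $A$ for $A_n$, and we use the energy inner product $\langle u,w\rangle_A=w^*Au$. Testing E1--E2 on a fixed finitely supported vector, translated to the vicinity of $nx$, gives
\begin{equation}\label{kappa}
c|\theta|^2I\le\kappa(x,\theta)\le I .
\end{equation}
By the Poincar\'e inequality, the Toeplitz matrices $T_n(\kappa(x,\cdot))$ then form an elliptic GLT sequence on $(0,1)^d$, with a constant independent of $x$. We enlarge $C_*$ so that it serves for these sequences too.

\begin{remark}
The bound $1$ in E1 is a normalization, since the preconditioned matrices do not change when $A_n$ is rescaled. Condition E2 is discrete $H^1$-coercivity. One extends by zero for Dirichlet conditions on any domain, and by reflection and a cutoff for other coercive problems on a box. Typical examples are the usual finite difference, Lagrange finite element and B-spline discretizations, on uniform grids, of symmetric uniformly elliptic second-order equations and systems with bounded continuous coefficients. Incomplete boundary blocks can be padded with decoupled unknowns. For $G_n=\{1,\ldots,n\}^d$, conditions E1 and E3 imply $\{A_n\}_n\sim_{\rm GLT}\kappa$ in the usual sense.
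\end{remark}

\section{Decompositions and BJ/BGS/AS/MS preconditioners}\label{s:prec}

A decomposition is a coloring $\cc_n:\Z^d\to\{1,\ldots,\nu\}$. A color class may consist of many separate subdomains.

\begin{definition}[\textbf{preconditioned matrices}]
Let $I_i$ be the set of $k\in G_n$ such that the color $i$ occurs in $k+Q_v$. Let $V_i$ be the space of vectors supported in $I_i$, and let $\Pi_i$ be the $A$-orthogonal projector onto $V_i$. With $E_n=(I-\Pi_\nu)\cdots(I-\Pi_1)$, we set
\[
X_n^{AS}=\Pi_1+\cdots+\Pi_\nu,\qquad X_n^{MS}=I-E_n,\qquad X_n^{SMS}=I-E_n^\star E_n,
\]
where $\star$ denotes the adjoint for the energy inner product.
\end{definition}

The first two matrices are $P^{-1}A_n$ for the AS and MS preconditioners $P$ of \cite{GRS}. For $v=0$ these are the BJ and BGS preconditioners. The third matrix belongs to symmetrized MS, that is, a forward sweep followed by a backward sweep.

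The {\em pattern} at $k$ is the restriction of $\cc_n(k+\cdot)$ to a cube $Q_R$. For $i<j$, $\omega\in\Sph$ and $t\in\R$, the {\em half-space pattern} $\cc^{ij}_{\omega,t}$ gives the color $i$ to the points $l$ with $l\cdot\omega<t$, and the color $j$ to the others.

\begin{definition}[\textbf{asymptotically flat decompositions}]\label{d:flat}
Let $\gamma_n\to\infty$, and let $m_{ij}$, $i<j$, be finite positive measures on $D\times\Sph$. The sequence $\{\cc_n\}_n$ is asymptotically flat, with scale $\gamma_n$ and interface measure $m=\sum_{i<j}m_{ij}$, if
\begin{equation}\label{flat}
\lim_{n\to\infty}\frac1{\gamma_n}\sum_{k\in G_n}\Phi\Bigl(\frac kn,\cc_n(k+\cdot)\Bigr)=\sum_{i<j}\int\!\!\int_\R\Phi(x,\cc^{ij}_{\omega,t})\dd t\dd m_{ij}(x,\omega)
\end{equation}
for every $R$ and every continuous $\Phi:\overline D\times\{1,\ldots,\nu\}^{Q_R}\to\C$ that vanishes on constant patterns. The total mass of $m$ is denoted by $|m|$.
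\end{definition}

\begin{definition}[\textbf{tame partition}]\label{d:tame}
A partition $\{\Omega_1,\ldots,\Omega_\nu\}$ of $\R^d$, with interface $\Gamma=\overline D\cap\bigcup_i\partial\Omega_i$, is tame in $D$ if the following hold for some open ball $U\supset\overline D$.
\begin{enumerate}[leftmargin=32pt,nolistsep]
\item[\textbf{T1.}] The sets $U\cap\partial\Omega_i$ lie in finitely many Lipschitz graphs over hyperplanes.
\item[\textbf{T2.}] Every line meets each $U\cap\Omega_i$ in at most $C$ intervals.
\item[\textbf{T3.}] Almost every $x\in\Gamma$, for the surface measure $\Ha$, has a neighborhood in $D$ that meets only two sets $\Omega_i,\Omega_j$, $i<j$, and in which they lie on the two sides of a $C^1$ hypersurface.
\end{enumerate}
At such a point, $\omega(x)$ is the unit normal pointing into $\Omega_j$. The associated colorings are given by $\cc_n(k)=i$ for $k/n\in\Omega_i$.
\end{definition}

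The usual decompositions into polyhedra, or into regions with piecewise algebraic boundaries, are tame. Lemma~\ref{l:pattern} will show that tame partitions give asymptotically flat sequences.

\section{The interface symbol}\label{s:symb}

Let $h\in\Z^d$ be primitive, that is, with coprime entries. For $x\in D$ and $\theta\in\T^d$ put
\begin{equation}\label{g}
g(\tau)=\kappa(x,\theta+\tau h),\qquad b=r\|h\|_1,\qquad\beta=v\|h\|_1 .
\end{equation}
Thus $g$ is a trigonometric polynomial of degree at most $b$ in one variable. Since $d\ge2$, the closed curve $\tau\mapsto\theta+\tau h$ avoids $0$ for almost every $\theta$. In that case $g$ is uniformly positive definite, by \eqref{kappa}.

\begin{definition}[\textbf{interface symbol}]\label{d:symb}
The interface symbol in the direction $h$ is the $bs\times bs$ matrix
\[
\varrho_h(x,\theta)=T_b(g^{-1})^{-1/2}\;T_b\bigl(\e^{-\ii(b+2\beta)\tau}g^{-1}\bigr)\;T_b(g^{-1})^{-1/2}.
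\]
Let $\rho_1(x,\theta)\ge\cdots\ge\rho_{bs}(x,\theta)$ be its singular values. For $\omega=h/|h|$ we define the measure $\mu_{x,\omega}$ by
\begin{equation}\label{mu}
\int F\dd\mu_{x,\omega}=\frac1{|h|\,(2\pi)^d}\int_{\T^d}\sum_{l=1}^{bs}F(\rho_l(x,\theta))\dd\theta .
\end{equation}
\end{definition}

The mass of $\mu_{x,\omega}$ is $sr\|\omega\|_1$. We will see in Lemma~\ref{l:1d} that $\rho_l<1$, and in Theorem~\ref{t:main} that $\mu_{x,\omega}$ extends by continuity to irrational directions.

\begin{example}[\textbf{five-point Laplacian}]\label{e:lap}
Let $d=2$, $s=r=1$, and let $\kappa$ be a multiple of $4-2\cos\theta_1-2\cos\theta_2$. If $g$ is a multiple of $z+z^{-1}-2\cos\tau$ with $0<z<1$, the Fourier coefficients of $g^{-1}$ are proportional to $z^{|l|}$. For $h=(1,0)$ this gives
\[
\rho_1=z^{2v+1},\qquad z+z^{-1}=4-2\cos\theta_2,
\]
which is the familiar convergence factor for two half-planes. For $h=(1,1)$ it gives $\rho_1=z^{4v+1}$ and $\rho_2=0$, where $z+z^{-1}=2/|\cos\frac{\theta_1-\theta_2}2|$.
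\end{example}

\section{Preliminaries}\label{s:prel}

\subsection{Lattice patterns along an interface}

The next lemma is a version, for a fixed lattice, of a formula from digital stereology \cite{KR}.

\begin{lemma}\label{l:pattern}
The colorings of a tame partition are asymptotically flat with $\gamma_n=n^{d-1}$. The measure $m_{ij}$ is the image under $x\mapsto(x,\omega(x))$ of the surface measure on the interface between $\Omega_i$ and $\Omega_j$.
\end{lemma}
\begin{proof}
Fix a non-constant pattern $\cc$ on $Q_R$. Put the mass $n^{1-d}$ at $k/n$ for every $k\in G_n$ with pattern $\cc$. These points are within $O(1/n)$ of $\bigcup_i\partial\Omega_i$, so by T1 a ball of radius $\eta$ receives mass at most $C(\eta+1/n)^{d-1}$. Hence every weak limit of these measures is bounded by $C\Ha|_\Gamma$. By differentiation of measures, it suffices to prove the following at a point $x$ as in T3, with $\omega=\omega(x)$: the number of $k\in nB(x,\eta)$ with pattern $\cc$ is
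\begin{equation}\label{count}
\bigl(|\{t:\cc^{ij}_{\omega,t}=\cc\}|+o(1)\bigr)\,n^{d-1}\,\Ha(\Gamma\cap B(x,\eta)).
\end{equation}
In this proof, $o(\cdot)$ refers to $n\to\infty$ followed by $\eta\to0$.

Split $Q_R$ into the classes on which $l\cdot\omega$ takes its values $t_1<\cdots<t_p$, and pick a point $l_a$ in the $a$th class. We first discard the points $k$ at which some class is not monochromatic. Near such a point, the color changes between some $k'$ and $k'+h$, where $h\in Q_{2R}\setminus\{0\}$ and $h\cdot\omega=0$. The point $k'$ lies in a slab of thickness $o(\eta n)$ about the dilated tangent plane. The part of this slab in $nB(x,4\eta)$ contains $o((\eta n)^d)$ lattice points, and at least $c\eta n$ of them belong to the progression $k'+\Z h$. So only $o((\eta n)^{d-1})$ progressions are involved. By T2 each has a bounded number of color changes, and the discarded points are negligible.

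For small $\eta$, a step $h\in Q_{2R}$ with $h\cdot\omega>0$ is transversal to $\Gamma$, and cannot lead from color $j$ to color $i$. Every remaining pattern is therefore a half-space pattern. It is the one with $t\in(t_a,t_{a+1}]$ exactly when $k+l_a$ has color $i$ and $k+l_{a+1}$ has color $j$. Put $h=l_{a+1}-l_a$. This event occurs once on each progression $k+\Z h$ that crosses the dilated interface. These progressions cross a hyperplane with normal $\omega$ at the rate of $h\cdot\omega=t_{a+1}-t_a$ per unit area. The projection of $\Gamma\cap B(x,\eta)$ along $h$ onto the tangent plane lies between two discs of radii $(1\pm o(1))\eta$. This proves \eqref{count}.
\end{proof}

\begin{example}[\textbf{a growing number of subdomains}]\label{e:per}
Suppose that $\partial D$ has measure zero, and that $\{\Omega_i\}$ is $\Z^d$-periodic and tame in $(0,1)^d$. Take integers $L_n\to\infty$ with $L_n=o(n)$, and let $\cc_n(k)=i$ for $k/L_n\in\Omega_i$. All period cells carry the same coloring, and Lemma~\ref{l:pattern} applies to it. Summing over the cells gives a Riemann sum in $x$. So \eqref{flat} holds with $\gamma_n=n^d/L_n$, and $m$ is the product of Lebesgue measure on $D$ and the image under $\omega(\cdot)$ of the surface measure of the interface in one cell.
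\end{example}

\subsection{Reduction to the interface}

Let $\Gamma_n$ be the set of $k\in G_n$ such that $\cc_n$ is not constant on $k+Q_{r+v}$, and let $O=G_n\setminus\Gamma_n$. With the corresponding block notation, define
\[
\Sigma=A_{\Gamma\Gamma}-A_{\Gamma O}A_{OO}^{-1}A_{O\Gamma},\qquad\mbox{so that }0<\Sigma\le I .
\]
Let $\chi_i$ be multiplication by the indicator of $I_i\cap\Gamma_n$. Let $p_i$ be the Euclidean orthogonal projector onto the range of $\Sigma^{1/2}\chi_i$. We call $u$ {\em harmonic} if $Au=0$ on $O$.

\begin{lemma}\label{l:red}
The space of vectors supported in $O$ and the space of harmonic vectors are $A$-orthogonal complements, and both are invariant under every $\Pi_i$. On the first, $X_n^{AS}=I$ and $E_n=0$. On the second, $(\Pi_1,\ldots,\Pi_\nu)$ is unitarily equivalent to $(p_1,\ldots,p_\nu)$.
\end{lemma}
\begin{proof}
If $k\in O$ has color $i$, then $k+Q_r$ does not meet $I_j$ for $j\ne i$. A vector supported at $k$ is therefore fixed by $\Pi_i$ and annihilated by the other projectors. This proves the claims on the first space. Its complement $W$ is invariant because the $\Pi_i$ are self-adjoint. Consequently $V_i$ is the sum of its intersections with the two spaces, so restriction to $\Gamma_n$ maps $V_i\cap W$ onto the range of $\chi_i$. Finally, $u\mapsto\Sigma^{1/2}(u|_{\Gamma_n})$ is a unitary map from $W$, with the energy norm, to the Euclidean space on $\Gamma_n$.
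\end{proof}

The same proof applies to the following {\em one-dimensional problem}, where $g>0$, $b$, $\beta$ are as in \eqref{g}. The operator is $\La(g)$ on $\Z$. The two index sets are $\{l\le\beta\}$ and $\{l\ge1-\beta\}$, and the interface set is $\{1-b-\beta,\ldots,b+\beta\}$. We call the reduced projectors $p_-$ and $p_+$.

\begin{lemma}\label{l:1d}
The singular values $\rho_l$ are smaller than $1$. The reduced space of the one-dimensional problem is the orthogonal sum of a space of dimension $2\beta s$, on which $p_-=p_+=I$, and of $bs$ invariant planes. On the $l$th plane, $p_-$ and $p_+$ have rank one and their ranges form the angle $\arccos\rho_l$.
\end{lemma}
\begin{proof}
The inverse of a Schur complement is a section of the inverse, so $\Sigma^{-1}=T_{2b+2\beta}(g^{-1})$. The kernel of $p_-$ is spanned by the last $b$ block columns of $\Sigma^{-1/2}$, and the kernel of $p_+$ by the first $b$. Each family has Gram matrix $T_b(g^{-1})$, and their mutual Gram matrix is $[(g^{-1})_{l-l'+b+2\beta}]_{l,l'=1}^b$. Hence the $\rho_l$ are the cosines of the principal angles between the kernels. They are smaller than $1$ because the kernels intersect trivially. The pairs of principal vectors span the required planes. On the orthogonal complement of both kernels, $p_-=p_+=I$.
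\end{proof}

On the $l$th plane, $p_-+p_+$ has eigenvalues $1\pm\rho_l$, and $(I-p_\pm)(I-p_\mp)(I-p_\pm)$ has eigenvalues $\rho_l^2$ and $0$.

\subsection{Locality of the reduced projectors}

The matrix $A_{OO}^{-1}$ may have norm of order $n^2$. Nevertheless, $\Sigma$ can be approximated by banded matrices, uniformly in $n$ and in the decomposition. Put
\begin{equation}\label{sigmaJ}
\Sigma_J=A_{\Gamma\Gamma}-A_{\Gamma O}\sum_{l=0}^{J-1}(I-A_{OO})^lA_{O\Gamma}=\Sigma+A_{\Gamma O}A_{OO}^{-1}(I-A_{OO})^JA_{O\Gamma},
\end{equation}
so that $\Sigma\le\Sigma_J\le I$. We use two classical facts. The first is the localization identity
\begin{equation}\label{ims}
\|\varphi u\|_A^2={\rm Re}\,\langle u,\varphi^2u\rangle_A-\frac12\sum_{k,l}(\varphi_k-\varphi_l)^2\,u_k^*A_{kl}u_l ,
\end{equation}
valid for real scalar $\varphi$. The second is the Hardy inequality
\begin{equation}\label{hardy}
\sum_{k\in\Z^d}a_k^2|u_k|^2\le C\bigl(|u_0|^2+\|\nabla u\|^2\bigr),\qquad a_k=\frac1{(|k|+2)\log(|k|+2)},\qquad u\in\ell^2(\Z^d).
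\end{equation}
For $d\ge3$ it follows from $\int|U|^2/|x|^2\le C\int|\nabla U|^2$, applied to the multilinear interpolant $U$ of $u$. For $d=2$, first set $u$ to zero on $Q_1$, and then use $\int_{|x|>1}|U|^2/(|x|\log|x|)^2\le4\int|\nabla U|^2$, which holds when $U$ vanishes on the unit disc.

\begin{lemma}\label{l:schur}
There are numbers $\eps_J\to0$, depending only on $d,s,r,C_*$, such that $\|\Sigma_J-\Sigma\|_1\le\eps_J\,s|\Gamma_n|$.
\end{lemma}
\begin{proof}
Since $\Sigma_J-\Sigma\ge0$, it suffices to bound its diagonal entries. Let $e$ be a coordinate vector at $k_0\in\Gamma_n$. Put $y=A_{OO}^{-1}A_{O\Gamma}e$ and $u=e-y$. Then $u$ is harmonic, $|u_{k_0}|=1$, and $\|u\|_A\le1$. By E2 and \eqref{hardy},
\begin{equation}\label{h2}
\sum_ka_{k-k_0}^2|u_k|^2\le C .
\end{equation}
For $\delta>0$ let $\varphi_k=\min\{1,\delta\log\log(|k-k_0|+\e)\}$. Since $\varphi_{k_0}=0$, the vector $\varphi^2u$ is supported in $O$, and $\langle u,\varphi^2u\rangle_A=0$. Also $|\varphi_k-\varphi_l|\le C\delta a_{k-k_0}$ for $k-l\in Q_r$. So \eqref{ims} and \eqref{h2} give $\|\varphi y\|_A^2=\|\varphi u\|_A^2\le C\delta^2$. The function $1-\varphi$ is supported in a ball whose radius depends only on $\delta$, so \eqref{h2} also gives $\|(1-\varphi)y\|^2\le C_\delta$. By \eqref{sigmaJ},
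\[
e^*(\Sigma_J-\Sigma)e=y^*A_{OO}(I-A_{OO})^Jy\le2\|\varphi y\|_A^2+2\max_{0\le t\le1}t(1-t)^J\,\|(1-\varphi)y\|^2\le C\delta^2+\frac{2C_\delta}J .
\]
Take the infimum over $\delta$.
\end{proof}

We now define local approximations of the $p_i$. Given $\eps\in(0,1)$, choose a polynomial $\phi:[0,1]\to[0,1]$ within $\eps$ of $\min(t/\eps,1)$. Then choose a polynomial $\alpha:[0,1]\to[0,1]$ so close to $\sqrt t$ that
\[
\|\phi(\alpha(Y)\chi\alpha(Y))-\phi(Y^{1/2}\chi Y^{1/2})\|\le\eps
\]
for all $0\le Y\le I$ and all orthogonal projectors $\chi$. On $\{0\le Y\le I\}$, the polynomial map $Y\mapsto\phi(\alpha(Y)\chi\alpha(Y))$ has a Lipschitz constant $C_\eps$, independent of the dimension, for both the operator norm and the trace norm. Choose $J$ with $C_\eps(\eps_J+1/J)\le\eps$, and set
\[
p_i^\eps=\phi\bigl(\alpha(\Sigma_J)\chi_i\alpha(\Sigma_J)\bigr),\qquad\mbox{so that }0\le p_i^\eps\le I .
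\]

\begin{lemma}\label{l:local}
There are numbers $\delta_\eps$, depending only on $\eps,d,s,r,v,C_*$ and tending to $0$ with $\eps$, such that every asymptotically flat sequence of decompositions satisfies
\[
\limsup_{n\to\infty}\gamma_n^{-1}\|p_i-p_i^\eps\|_1\le\delta_\eps|m| .
\]
In the one-dimensional problem, the same construction gives $p_\pm^\eps\to p_\pm$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Let $N_\eps$ be the number of eigenvalues of $\Sigma$ below $\eps$. The nonzero eigenvalues of $\Sigma^{1/2}\chi_i\Sigma^{1/2}$ are those of a principal submatrix of $\Sigma$. By interlacing, at most $N_\eps$ of them are below $\eps$. Lemma~\ref{l:schur} and the choices above therefore give
\[
\|p_i-p_i^\eps\|_1\le3\eps s|\Gamma_n|+N_\eps .
\]
By \eqref{flat}, $|\Gamma_n|/\gamma_n\to2(r+v)\int\|\omega\|_1\dd m\le C|m|$. It remains to bound $N_\eps$.

Fix a large $R$. Call $k\in\Gamma_n$ good if $k+Q_R\subset G_n$ and the pattern at $k$ on $Q_{R+r+v}$ is a half-space pattern. By \eqref{flat}, and because $m$ gives no mass to $\partial D$, only $o(\gamma_n)$ points of $\Gamma_n$ are not good. If $k$ is good, then $k+Q_R$ contains at least $cR$ points of $\Gamma_n$, namely the lattice points nearest to the separating hyperplane. Here we use $d\ge2$.

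Let $\mathcal X$ be a maximal set of good points whose cubes $k+Q_R$ are disjoint. Then $|\mathcal X|\le C|\Gamma_n|/R$, and every good point lies in $\mathcal X+Q_{2R}$. Let $y$ be a vector on $\Gamma_n$ that vanishes on $\mathcal X$ and at the points that are not good, and let $u$ be its harmonic extension. Joining each good point to $\mathcal X$ by a shortest lattice path, we find
\[
\|y\|^2\le C_R\|\nabla\tilde u\|^2\le C_RC_*\,y^*\Sigma y .
\]
So $N_\eps\le C|\Gamma_n|/R+o(\gamma_n)$ if $\eps\le1/(C_RC_*)$. Letting $R$ grow slowly as $\eps\to0$ proves the first claim.

In the one-dimensional problem, $g\ge g_0I$ for some $g_0>0$. Then $\Sigma\ge g_0I$, and \eqref{sigmaJ} gives $\|\Sigma_J-\Sigma\|\le1/(g_0^2J)$. For $\eps<g_0$ we obtain $\|p_\pm-p_\pm^\eps\|\le2\eps+\eps/g_0^2$.
\end{proof}

\subsection{Lower bounds for the eigenvalues}\label{s:SN}

We treat $X_n^{AS}$ and $X_n^{SMS}$ together. Let $\mathbf V=V_1\times\cdots\times V_\nu$, with norm $\|\uu\|^2=\sum_i\|u_i\|_A^2$. Define
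\[
S\uu=\sum_iu_i,\qquad(N\uu)_i=\Pi_iM_i\uu,\qquad M_i\uu=\begin{cases}u_i&\mbox{for AS},\\ \sum_{j\ge i}u_j&\mbox{for SMS}.\end{cases}
\]
The operator $N$ is block triangular, with identities on the diagonal and contractions elsewhere. So $\|N\|$ and $\|N^{-1}\|$ are bounded in terms of $\nu$. In both cases the preconditioned matrix $X$ satisfies
\begin{equation}\label{XZ}
X=S(N^\star N)^{-1}S^\star,\qquad\langle X^{-1}u,u\rangle_A=\min\{\|N\uu\|^2:S\uu=u\}.
\end{equation}
These identities are well known \cite{TW,XZ}. The second follows from the first, which is immediate for AS. For SMS, put $y_i=\Pi_i(I-\Pi_{i-1})\cdots(I-\Pi_1)u$. Then $\Pi_i\sum_{j\le i}y_j=\Pi_iu$, which says that $N^\star\mathbf y=S^\star u$, and $\|u\|_A^2-\|E_nu\|_A^2=\|\mathbf y\|^2$ by Pythagoras.

\begin{lemma}\label{l:weyl}
For a tame partition and large $n$, the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $X_n^{AS}$ and of $X_n^{SMS}$ are at most $\nu$, and $\lambda_j\ge c\,j^{1/(d-1)}/n$ for $1\le j\le n^{d-1}$.
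\end{lemma}
\begin{proof}
The upper bound is clear. Splitting $u$ according to color in \eqref{XZ} gives
\[
\langle X^{-1}u,u\rangle_A\le C\bigl(\|u\|_A^2+\|u|_{\Gamma_n}\|^2\bigr).
\]
Let $\mathcal X_a$ be the set of $k\in G_n+Q_{r+v}$ with $\cc_n(k)\ne\cc_n(k+e_a)$. Every point of $\Gamma_n$ is within bounded distance of some $\mathcal X_a$, so $\|u|_{\Gamma_n}\|^2\le C\sum_a\|\tilde u|_{\mathcal X_a}\|^2+C\|\nabla\tilde u\|^2$. Tile $\Z^d$ by cubes $Q$ of integer side $L\le n$. By T2, a line in the direction $e_a$ contains a bounded number of points of $\mathcal X_a$. The one-dimensional Sobolev inequality on such lines gives
\[
\|\tilde u|_{\mathcal X_a\cap Q}\|^2\le C\bigl(L^{-1}\|\tilde u|_Q\|^2+L\|\nabla(\tilde u|_Q)\|^2\bigr).
\]
For $L=n$, condition E2 now yields $\lambda_1\ge c/n$. For general $L$, at most $C(n/L)^{d-1}$ cubes meet $\bigcup_a\mathcal X_a$, by T1. Require $\tilde u$ to have mean zero on each of them. On this subspace, of codimension at most $C(n/L)^{d-1}$, the Poincar\'e inequality gives $\langle X^{-1}u,u\rangle_A\le CL\|u\|_A^2$. The minimax principle completes the proof.
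\end{proof}

\section{Main results}\label{s:main}

\subsection{Distribution of the outliers}

We first compute the trace of an arbitrary polynomial in the reduced projectors.

\begin{lemma}\label{l:trace}
Let $\{A_n\}_n$ be an elliptic GLT sequence and let $q$ be a polynomial in $\nu$ non-commuting variables. There are bounded continuous functions $\Theta_{ij}$ on $D\times\Sph$ such that, for asymptotically flat decompositions,
\begin{equation}\label{trace}
\lim_{n\to\infty}\gamma_n^{-1}\tr q(p_1,\ldots,p_\nu)=\sum_{i<j}\int\Theta_{ij}\dd m_{ij}.
\end{equation}
For primitive $h$,
\begin{equation}\label{fiber}
\Theta_{ij}\Bigl(x,\frac h{|h|}\Bigr)=\frac1{|h|\,(2\pi)^d}\int_{\T^d}\tr q(0,\ldots,p_-,\ldots,p_+,\ldots,0)\dd\theta ,
\end{equation}
where $p_-$ and $p_+$ come from the one-dimensional problem for \eqref{g} and occupy the positions $i$ and $j$, and all other entries are zero.
\end{lemma}
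\begin{proof}
{\em Step 1: local approximation.} Fix $\eps$. The trace of the diagonal block of $q(p_1^\eps,\ldots,p_\nu^\eps)$ at $k\in\Gamma_n$ is bounded in terms of $q$ and $s$. It depends only on the colors and the entries of $A_n$ in $k+Q_R$, for some $R=R(\eps,q)\ge r+v$, and the dependence on the entries is polynomial. By E3 it equals $\Phi^\eps(k/n,\cc_n(k+\cdot))+o(1)$, uniformly for $k/n$ in compact subsets of $D$. Here $\Phi^\eps(x,\cc)$ is the same quantity computed with the entries of $\La(\kappa(x,\cdot))$, and it is zero if $\cc$ is constant on $Q_{r+v}$.

Since $m$ is a finite measure on $D\times\Sph$, the points of $\Gamma_n$ with $k/n$ close to $\partial D$ contribute arbitrarily little. We can therefore apply \eqref{flat} after a cutoff. Put $\Theta_{ij}^\eps(x,\omega)=\int_\R\Phi^\eps(x,\cc^{ij}_{\omega,t})\dd t$. Lemma~\ref{l:local} gives
\begin{equation}\label{approx}
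\limsup_{n\to\infty}\Bigl|\gamma_n^{-1}\tr q(p_1,\ldots,p_\nu)-\sum_{i<j}\int\Theta^\eps_{ij}\dd m_{ij}\Bigr|\le C_q\,\delta_\eps|m| .
\end{equation}
Each $\Theta_{ij}^\eps$ is bounded and continuous. Indeed, the values of $t$ that produce a given pattern, with nonempty color classes $B_i$ and $B_j$, form an interval of length $(\min_{B_j}l\cdot\omega-\max_{B_i}l\cdot\omega)_+$.

\medskip\noindent{\em Step 2: uniform convergence as $\eps\to0$.} Fix $x$, $\omega$ and $i<j$. Consider the {\em model problem} in which the matrices are $T_n(\kappa(x,\cdot))$, and the unit cube is divided into colors $i$ and $j$ by the hyperplane through its center with normal $\omega$. By Lemma~\ref{l:pattern}, \eqref{approx} applies to it, with the same $\delta_\eps$ and with a constant integrand. Comparing two values $\eps,\eps'$ and dividing by $|m|$, we get
\[
|\Theta^\eps_{ij}(x,\omega)-\Theta^{\eps'}_{ij}(x,\omega)|\le C_q(\delta_\eps+\delta_{\eps'}).
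\]
So $\Theta_{ij}^\eps$ converges uniformly to a bounded continuous function $\Theta_{ij}$, and \eqref{trace} follows from \eqref{approx}.

\medskip\noindent{\em Step 3: rational directions.} Let $\omega=h/|h|$. Give color $i$ to $\{k\cdot h\le0\}$ and color $j$ to the rest of $\Z^d$. Let $Y$ be the banded operator $q(p_1^\eps,\ldots,p_\nu^\eps)$ built from this coloring and from $\La(\kappa(x,\cdot))$. As $t$ varies, $\cc^{ij}_{\omega,t}$ runs through the patterns seen from the layers $\{k\cdot h=l\}$, $l\in\Z$, each for an interval of length $1/|h|$. Thus $|h|\,\Theta^\eps_{ij}(x,\omega)$ is the sum of $\tr Y_{kk}$ over one point $k$ in each layer with $1-b-\beta\le l\le b+\beta$.

All the operators involved are banded and commute with translations within a layer. They therefore preserve the waves $u_k=\e^{-\ii k\cdot\theta}U_{k\cdot h}$. On the profile $U$, the operator $\La(\kappa(x,\cdot))$ acts as $\La(g)$, and the index sets become those of the one-dimensional problem. So $Y$ acts on profiles as
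\[
Y(\theta)=q(0,\ldots,p^\eps_-,\ldots,p^\eps_+,\ldots,0).
\]
For $k\cdot h=l$ we have $Y(\theta)_{ll}=\sum_{k'\cdot h=l}Y_{kk'}\e^{\ii(k-k')\cdot\theta}$, whose mean over $\theta$ is $Y_{kk}$. This proves \eqref{fiber} with $\Theta_{ij}^\eps$ and $p_\pm^\eps$ in place of $\Theta_{ij}$ and $p_\pm$. Now let $\eps\to0$, and use the last claim of Lemma~\ref{l:local} and dominated convergence.
\end{proof}

Traces of polynomials do not by themselves determine the eigenvalue distribution of a non-normal matrix. For MS we use an asymptotic form of Crimmins' identity $YY^*Y=Y^2$ for a product $Y$ of two orthogonal projectors. We combine it with Kahan's theorem \cite{Kahan}: if $H$ is Hermitian and $B$ is any matrix of the same size, their eigenvalues can be ordered so that
\begin{equation}\label{kahan}
\sum_l|\lambda_l(B)-\lambda_l(H)|^2\le2\|B-H\|_F^2 .
\end{equation}

\begin{theorem}\label{t:main}
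Let $d\ge2$, let $\{A_n\}_n$ be an elliptic GLT sequence, and fix the overlap $v\ge0$. The measures \eqref{mu} extend uniquely to a weakly continuous family of measures $\mu_{x,\omega}$ on $[0,1]$, indexed by $D\times\Sph$.

Let $\{\cc_n\}_n$ be asymptotically flat with scale $\gamma_n$ and interface measure $m$, and put $\MM=\int\mu_{x,\omega}\dd m(x,\omega)$. Then, for every continuous $F:\C\to\C$ with $F(1)=0$,
\begin{align}
\lim_{n\to\infty}\frac1{\gamma_n}\sum_lF(\lambda_l(X_n^{AS}))&=\int\bigl[F(1-\rho)+F(1+\rho)\bigr]\dd\MM(\rho)+2sv\,F(2)\int\|\omega\|_1\dd m,\label{AS}\\
\lim_{n\to\infty}\frac1{\gamma_n}\sum_lF(\lambda_l(X_n^{SMS}))&=\int F(1-\rho^2)\dd\MM(\rho),\label{SMS}\\
\lim_{n\to\infty}\frac1{\gamma_n}\sum_lF(\lambda_l(X_n^{MS}))&=\int F(1-\rho^2)\dd\MM(\rho).\label{MS}
\end{align}
In particular, these relations hold for every tame partition, with $\gamma_n=n^{d-1}$ and $\MM=\int_\Gamma\mu_{x,\omega(x)}\dd\Ha(x)$, and for the decompositions of Example~\ref{e:per}.
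\end{theorem}
\begin{proof}
Put $Y=(I-p_\nu)\cdots(I-p_1)$ and $H=YY^*$. Both are polynomials in the $p_i$.

\medskip\noindent{\em Extension of $\mu_{x,\omega}$.} Apply Lemma~\ref{l:trace} to $q=H^\ell$, $\ell\ge1$. By Lemma~\ref{l:1d}, $\Theta_{ij}(x,\omega)=\int\rho^{2\ell}\dd\mu_{x,\omega}$ for rational directions. So these moments, and the mass $sr\|\omega\|_1$, extend continuously to $D\times\Sph$. Rational directions are dense, and a measure on $[0,1]$ is determined by its even moments. Weak compactness now gives the unique continuous extension.

\medskip\noindent{\em Proof of \eqref{AS} and \eqref{SMS}.} By Lemma~\ref{l:red} and $F(1)=0$, the two sums are $\tr F(p_1+\cdots+p_\nu)$ and $\tr F(I-H)$. Let $F$ be a polynomial. For rational directions, Lemma~\ref{l:1d} evaluates \eqref{fiber} as
\[
\int\bigl[F(1-\rho)+F(1+\rho)\bigr]\dd\mu_{x,\omega}+2sv\|\omega\|_1F(2)\qquad\mbox{and}\qquad\int F(1-\rho^2)\dd\mu_{x,\omega},
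\]
respectively. By continuity these formulas hold in all directions, and \eqref{trace} gives the claims. The reduced matrices have size $O(\gamma_n)$ and spectrum in $[0,\nu]$, so the Weierstrass theorem extends the claims to continuous $F$.

\medskip\noindent{\em Proof of \eqref{MS}.} Let $Z=YH-H^2$. If all but two of the projectors are zero, then $Y=Q'Q$ for two orthogonal projectors $Q,Q'$, and $YH=Q'QQ'QQ'=H^2$. Hence \eqref{fiber} vanishes for $q=Z^*Z$. By continuity, the corresponding $\Theta_{ij}$ vanish identically, and \eqref{trace} gives
\[
\|Z\|_F^2=o(\gamma_n).
\]
For $t>0$ the matrix $B=(H+t)^{-1}Y(H+t)$ is similar to $Y$, and
\[
B-H=-tH(H+t)^{-1}+t(H+t)^{-1}Y+(H+t)^{-1}Z .
\]
The first term has norm at most $t$. Since $YY^*=H$, the second has squared norm $\|t^2H(H+t)^{-2}\|\le t$. Therefore
\[
\|B-H\|_F\le(t+\sqrt t\,)\,(s|\Gamma_n|)^{1/2}+t^{-1}\|Z\|_F .
\]
Apply \eqref{kahan}, and let first $n\to\infty$ and then $t\to0$. With the best ordering, $\sum_l|\lambda_l(Y)-\lambda_l(H)|^2=o(\gamma_n)$. All these eigenvalues lie in the closed unit disc, where $z\mapsto F(1-z)$ is uniformly continuous. So \eqref{MS} follows from \eqref{SMS} and Lemma~\ref{l:red}.
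\end{proof}

\subsection{Sharp iteration counts}

We now take a tame partition. We assume that there is an open ball $B\subset D$, centered on a hyperplane $\{x_1=a\}$, with the following properties.
\begin{enumerate}[leftmargin=32pt,nolistsep]
\item[\textbf{F1.}] $B\cap\{x_1\le a\}\subset\Omega_{i_-}$ and $B\cap\{x_1>a\}\subset\Omega_{i_+}$ for some $i_-\ne i_+$.
\item[\textbf{F2.}] The matrix $\kappa(x,0)$ is singular for $x\in B$.
\item[\textbf{F3.}] If $L\ge1$, $u$ is supported in $k+Q_L\subset nB$, and $f=\kappa(k/n,\cdot)$, then $\bigl|\|u\|_A^2-\|u\|_f^2\bigr|\le C(L/n)\|u\|_f^2$.
\end{enumerate}
Condition F2 holds for consistent discretizations of second-order operators. Condition F3 is the usual estimate for freezing Lipschitz continuous coefficients. Nothing further is assumed outside $B$.

Let $X$ be $X_n^{AS}$ or $X_n^{SMS}$, and fix a tolerance $\vartheta\in(0,1)$. For a Hermitian positive definite $P$, let ${\rm it}(P)$ be the least number of PCG steps that reduces the energy norm of every initial error by the factor $\vartheta$, in exact arithmetic. Define
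\[
{\rm it}_n(K)=\min\bigl\{{\rm it}(P):\ {\rm rank}(P^{-1}A_n-X)\le K\bigr\}.
\]
The minimum includes every additive coarse space of dimension $K$. It also includes every hybrid method $\Pi_0+(I-\Pi_0)X(I-\Pi_0)$ whose coarse projector $\Pi_0$ has rank at most $K/2$.

\begin{theorem}\label{t:cg}
Let $d\ge2$, let $\{A_n\}_n$ be an elliptic GLT sequence, and fix the overlap $v$. Let the partition be tame, and assume {\rm F1--F3}. There are $c,C>0$ such that, for all large $n$ and all $0\le K<n^{d-1}$,
\[
c\,\Bigl(\frac n{(K+1)^{1/(d-1)}}\Bigr)^{1/2}\le{\rm it}_n(K)\le C\,\Bigl(\frac n{(K+1)^{1/(d-1)}}\Bigr)^{1/2}.
\]
\end{theorem}

In the rest of this section the constants are also independent of $K$, and we put
\[
\eta=\bigl((K+1)^{1/(d-1)}/n\bigr)^{1/2}\in[n^{-1/2},1].
\]
The proof needs two lemmas. The first shows that a cutoff almost commutes with the operator, in the energy norm, on waves that oscillate along the interface. Fix a real smooth function $\psi_0$, supported in $[-1,1]^d$ and equal to $1$ on $[-\frac12,\frac12]^d$.

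\begin{lemma}\label{l:wave}
Let $f=\kappa(x,\cdot)$, $0<\xi\le\pi$, $g(\tau)=f(\tau,\xi,0,\ldots,0)$ and $L\xi\ge1$. Put $\psi_k=L^{(1-d)/2}\psi_0(k/L)$, and $Y^\sharp_k=\e^{-\ii\xi k_2}Y_{k_1}$ for $Y\in\ell^2(\Z)$. Then, for $w$ supported in $Q_{3L}$,
\[
\|\psi Y^\sharp\|_f\le C\|Y\|_g,\qquad\bigl|\langle\psi Y^\sharp,w\rangle_f-\langle Y^\sharp,\psi w\rangle_f\bigr|\le\frac C{L\xi}\|Y\|_g\|w\|_f ,
\]
with $C$ independent of $x,\xi,L$.
\end{lemma}
\begin{proof}
For $z\in\C^s$, the function $z^*fz$ is nonnegative and has second derivatives $O(|z|^2)$. So its gradient is $O(|z|(z^*fz)^{1/2})$. With $\Delta=|\theta'-\theta|$, Taylor's formula gives
\[
|z^*(f(\theta')-f(\theta))z|\le C\Delta|z|(z^*f(\theta)z)^{1/2}+C\Delta^2|z|^2,
\]
and the same holds with $\theta$ and $\theta'$ exchanged. Take $\theta=(\tau,\xi,0,\ldots,0)$, so that $f(\theta)\ge c\xi^2I$, and put $\Lambda=1+L\Delta$. We obtain
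\[
\bigl\|f(\theta)^{-1/2}(f(\theta')-f(\theta))f(\theta)^{-1/2}\bigr\|\le\frac{C\Lambda^2}{L\xi},\qquad f(\theta')\le C\Lambda^2f(\theta),\qquad f(\theta)\le C\Lambda^2(f(\theta')+L^{-2}I).
\]
Write $\hat u(\theta)=\sum_ku_k\e^{\ii k\cdot\theta}$. The transforms of $u=\psi Y^\sharp$ and of $y=\La(f)\psi Y^\sharp-\psi\La(f)Y^\sharp$ are
\[
\hat u(\theta')=\int_\T\hat\psi(\theta'-\theta)\hat Y(\tau)\frac{{\rm d}\tau}{2\pi},\qquad\hat y(\theta')=\int_\T\hat\psi(\theta'-\theta)(f(\theta')-f(\theta))\hat Y(\tau)\frac{{\rm d}\tau}{2\pi}.
\]
Summation by parts gives $|\hat\psi(\theta'-\theta)|\le CL^{(d+1)/2}\Lambda^{-2d-3}$. So both $|f^{1/2}\hat u|$ and $L\xi\,|(f+L^{-2}I)^{-1/2}\hat y|$ are bounded at $\theta'$ by
\[
CL^{(d+1)/2}\int_\T\Lambda^{-2d}\,|g(\tau)^{1/2}\hat Y(\tau)|\dd\tau .
\]
This function of $\theta'$ has $L^2$ norm at most $C\|Y\|_g$. Indeed, Young's inequality in the first variable gives a factor $L^{-1}$, and integration in the other variables gives $L^{-(d-1)/2}$. It remains to use Plancherel's theorem and $L^{-2}\|w\|^2\le C\|\nabla w\|^2\le C\|w\|_f^2$.
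\end{proof}

\begin{lemma}\label{l:gaps}
Under the hypotheses of Theorem~\ref{t:cg} there are $C_0,\sigma_0>0$ with the following property. For large $n$ and every $\sigma\in[C_0\eta,\sigma_0]$, at least $K+1$ eigenvalues $\lambda'$ of $X$ satisfy $|\sqrt{\lambda'}-\sigma|\le C_0\eta$.
\end{lemma}
\begin{proof}
We take $\sigma_0\le1$ small and $C_0$ large. The constants $c,C$ below do not depend on $C_0$. Put $\lambda=\sigma^2$, $\eps=\eta/\sigma\le1/C_0$ and $L=\lceil1/(\sigma\eta)\rceil$. Then
\begin{equation}\label{scales}
L\ge C_0,\qquad\frac1{L\lambda}\le\eps,\qquad\frac Ln\le\frac{2\eps}{(K+1)^{1/(d-1)}} .
\end{equation}
So we can choose $K+1$ disjoint cubes $k_\alpha+Q_{4L}$, whose centers have first coordinate $\lfloor na\rfloor$, inside the ball concentric with $nB$ and of half its radius. We build one approximate eigenvector in each cube.

\medskip\noindent{\em Step 1: one-dimensional eigenvectors.} Fix $\alpha$, and let $f=\kappa(k_\alpha/n,\cdot)$ and $g(\tau)=f(\tau,\xi,0,\ldots,0)$. Consider the one-dimensional problem for $g$, with its two index sets labeled $i_-$ and $i_+$. Let $\lambda(\xi)$ be the smallest eigenvalue of its operator $X$. By Lemma~\ref{l:1d} this is $1-\rho_1$ or $1-\rho_1^2$, so it is continuous on $(0,\pi]$.

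For $\xi=\pi$ we have $cI\le g\le I$, and \eqref{XZ} gives $\lambda(\pi)\ge c$. Next let $z$ be a unit vector in the kernel of $f(0)$. Then $z^*f(\theta)z\le C|\theta|^2$, so the profile $\e^{-\xi|l|}z$ has energy at most $C\xi$. In any splitting of this profile, one part has modulus at least $\frac12$ at $l=0$ and vanishes within distance $v+1$. That part has energy at least $c$. Hence $\lambda(\xi)\le C\xi$, again by \eqref{XZ}. If $\sigma_0$ is small, there is therefore a $\xi\ge c\lambda$ with $\lambda(\xi)=\lambda$. By \eqref{scales}, $(L\xi)^{-1}\le C\eps\le1$.

The corresponding eigenvector is harmonic, by Lemma~\ref{l:red}. Apply $(N^\star N)^{-1}S^\star$ to it and normalize. This gives $\UU=(U_{i_-},U_{i_+})$, with harmonic components, such that $\|\UU\|=1$ and $S^\star S\UU=\lambda N^\star N\UU$. Put $Y_i=(N\UU)_i$. Then $\|S\UU\|_g\le C\sigma$, $\|Y_i\|_g\le C$, and
\begin{equation}\label{eq1d}
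\langle M_i\UU-Y_i,W_i\rangle_g=0,\qquad\langle S\UU,S\WW\rangle_g=\lambda\sum_{i=i_\pm}\langle Y_i,M_i\WW\rangle_g
\end{equation}
for all $\WW=(W_{i_-},W_{i_+})$ supported in the two index sets. We lift profiles to waves $Y^\sharp$ as in Lemma~\ref{l:wave}, with the origin moved to $k_\alpha$. For finitely supported $w$ we have $\langle Y^\sharp,w\rangle_f=\langle Y,W\rangle_g$, where $W_l=\sum_{k_1=l}\e^{\ii\xi k_2}w_k$. So \eqref{eq1d} also holds for the lifted waves, tested against finitely supported vectors in the two half-spaces.

\medskip\noindent{\em Step 2: cutting off.} Let $\psi_\alpha$ be the translate of $\psi$ to $k_\alpha$. Let $0\le\zeta_\alpha\le1$ equal $1$ on $k_\alpha+Q_{2L}$ and vanish outside $k_\alpha+Q_{3L}$. Choose these functions so that $\zeta=\sum_\alpha\zeta_\alpha$ and $(1-\zeta^2)^{1/2}$ have Lipschitz constant $O(1/L)$. Lemma~\ref{l:wave}, the polarized form of F3, and \eqref{scales} give, for all $Y$ and $w$,
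\begin{equation}\label{comm}
\bigl|\langle\psi_\alpha Y^\sharp,w\rangle_A-\langle Y^\sharp,\psi_\alpha w\rangle_f\bigr|\le C\eps\|Y\|_g\|\zeta_\alpha w\|_A .
\end{equation}
Let $\mathcal Q$ be the union of the cubes, and let $\Gamma'=\Gamma_n\cap\mathcal Q$. Apply \eqref{ims} to $\zeta$ and to $(1-\zeta^2)^{1/2}$, and add. Then sum along lines in the direction $e_1$, starting from $\Gamma'$, and use E2. This gives
\[
\sum_\alpha\|\zeta_\alpha w\|_A^2\le\|w\|_A^2+CL^{-2}\|w|_{\mathcal Q}\|^2\le C\|w\|_A^2+CL^{-1}\|w|_{\Gamma'}\|^2 .
\]
For each $i$, every point of $\Gamma'$ is within bounded distance of $G_n\setminus I_i$. Hence
\begin{equation}\label{tr}
\|w|_{\Gamma'}\|\le C\|w\|_A,\qquad w\in V_i .
\end{equation}
On $\mathbf V$ introduce the norm $\|\ww\|_\lambda^2=\|S\ww\|_A^2+\lambda\|N\ww\|^2$. Since $1/L\le\lambda$, the last two estimates imply
\begin{equation}\label{loc}
\sum_\alpha\|\zeta_\alpha w_i\|_A^2\le C\|w_i\|_A^2,\qquad\sum_\alpha\|\zeta_\alpha S\ww\|_A^2\le C\|\ww\|_\lambda^2,\qquad\ww\in\mathbf V .
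\end{equation}

\medskip\noindent{\em Step 3: the residual.} From now on, the index $\alpha$ marks the objects of Step~1. For $\sum_\alpha|t_\alpha|^2=1$ define $\uu,\mathbf y\in\mathbf V$ by
\[
u_i=\sum_\alpha t_\alpha\psi_\alpha(U_i^\alpha)^\sharp,\qquad y_i=\sum_\alpha t_\alpha\psi_\alpha(Y_i^\alpha)^\sharp\qquad(i=i_\pm),
\]
with all other components zero. Each $U_i^\alpha$ is harmonic and $\Sigma\le I$, so its energy norm is at most the Euclidean norm of its restriction to the interface set. With \eqref{tr} this gives $\|\uu\|\ge c$. So the vectors $\uu$ span a space of dimension $K+1$, and $\|\uu\|_\lambda\ge c\sigma$.

Let $w\in V_i$ with $i=i_\pm$. The first identity in \eqref{eq1d}, together with \eqref{comm}, \eqref{loc} and the Cauchy--Schwarz inequality in $\alpha$, gives $|\langle M_i\uu-y_i,w\rangle_A|\le C\eps\|w\|_A$. For the other indices, $(N\uu)_i=0$, because $I_i$ is far from the cubes. Thus $\|N\uu-\mathbf y\|\le C\eps$. Using \eqref{comm} and \eqref{loc} again, we find for every $\ww\in\mathbf V$ that
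\begin{align*}
\langle S\uu,S\ww\rangle_A&=\sum_\alpha t_\alpha\langle(S\UU^\alpha)^\sharp,\psi_\alpha S\ww\rangle_{f_\alpha}+O(\eps\sigma\|\ww\|_\lambda),\\
\lambda\langle N\uu,N\ww\rangle&=\lambda\sum_\alpha t_\alpha\sum_{i=i_\pm}\langle(Y_i^\alpha)^\sharp,\psi_\alpha M_i\ww\rangle_{f_\alpha}+O(\eps\lambda\|\ww\|).
\end{align*}
Since $\psi_\alpha w_j=0$ for $j\ne i_\pm$, the main terms coincide by the second identity in \eqref{eq1d}. Hence
\[
|\langle S\uu,S\ww\rangle_A-\lambda\langle N\uu,N\ww\rangle|\le C\eps\|\uu\|_\lambda\|\ww\|_\lambda .
\]
For the norm $\|\cdot\|_\lambda$, the form on the left is represented by a self-adjoint operator. Its eigenvalues are $(\lambda'-\lambda)/(\lambda'+\lambda)$, where $\lambda'$ runs through the eigenvalues of $(N^\star N)^{-1}S^\star S$. The restriction of this operator to a subspace of dimension $K+1$ has norm at most $C\eps$. So $K+1$ of its eigenvalues have modulus at most $C\eps\le\frac12$. The corresponding $\lambda'$ are nonzero, hence eigenvalues of $X$ by \eqref{XZ}, and they satisfy $|\sqrt{\lambda'}-\sigma|\le C\eps\sigma\le C_0\eta$.
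\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cg}]
{\em Upper bound.} Let $\Pi_0$ be the $A$-orthogonal projector onto the span of the first $K$ eigenvectors of $X$. By Lemma~\ref{l:weyl}, $X+\Pi_0$ has its spectrum in $[c\eta^2,\nu+1]$. The Chebyshev bound for PCG gives ${\rm it}_n(K)\le C/\eta$.

\medskip\noindent{\em Lower bound.} At least one step is needed, so we may assume that $\eta$ is small. Let $X'=P^{-1}A_n$ with ${\rm rank}(X'-X)\le K$. Suppose that an interval $[\lambda_0-\delta,\lambda_0+\delta]$ contains $K+1$ eigenvalues of $X$. The span of their eigenvectors contains a nonzero $u$ with $X'u=Xu$, so $\|(X'-\lambda_0)u\|_A\le\delta\|u\|_A$. As $X'$ is self-adjoint for the energy inner product, it has an eigenvalue in the interval. By Lemma~\ref{l:gaps}, every point of $[0,\sigma_0]$ is therefore within $2C_0\eta$ of the square root of an eigenvalue of $X'$.

By Greenbaum's theorem \cite{Greenbaum}, the worst-case reduction of the energy norm after $\ell$ steps equals
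\[
\min\Bigl\{\max_l|\phi(\lambda_l(X'))|:\ \phi\mbox{ a real polynomial},\ \deg\phi\le\ell,\ \phi(0)=1\Bigr\}.
\]
Suppose that some $\phi$ attains a value at most $\vartheta$. Put $G(t)=(1-t^2)^\ell\phi(\sigma_0^2t^2)$ and $G_*=\max_{[-1,1]}|G|\ge1$. On $[-\frac12,\frac12]$ we have $|\phi(\sigma_0^2t^2)|\le(4/3)^\ell G_*$. By the extremal property of Chebyshev polynomials, this bound grows by at most the factor $4^{2\ell}$ on $[-1,1]$. So
\[
|G(t)|\le\bigl(\tfrac{64}3(1-t^2)\bigr)^\ell G_*,
\]
and the maximum is attained at a point $t_0$ with $1-t_0^2\ge\frac3{64}$. There is a point $t_1$ within $C\eta$ of $t_0$ such that $\sigma_0^2t_1^2$ is an eigenvalue of $X'$. For small $\eta$ it stays away from $\pm1$, and $|G(t_1)|\le\vartheta\le\vartheta G_*$. Bernstein's inequality $|G'(t)|\le4\ell G_*(1-t^2)^{-1/2}$ gives $(1-\vartheta)G_*\le C\ell\eta G_*$. Hence $\ell\ge c/\eta$.
\end{proof}

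\section{Applications to GLT preconditioning}\label{s:app}

Let $0<\rho_0<1$. Let $K_n(\rho_0)$ be the least dimension of a coarse space whose $A$-orthogonal projector $\Pi_0$ satisfies $\|(I-\Pi_0)E_n\|_A\le\rho_0$. This inequality says that one BGS/MS sweep, followed by a coarse correction, reduces every error by the factor $\rho_0$.

\begin{corollary}\label{c:coarse}
Under the hypotheses of Theorem~\ref{t:main}, if $\MM(\{\rho_0\})=0$, then $K_n(\rho_0)/\gamma_n\to\MM((\rho_0,1])$.
\end{corollary}
\begin{proof}
By the Eckart--Young theorem, $K_n(\rho_0)$ is the number of singular values of $E_n$, in the energy norm, that exceed $\rho_0$. This is the number of eigenvalues of $X_n^{SMS}$ below $1-\rho_0^2$. Apply \eqref{SMS}.
\end{proof}

\begin{example}
Consider BGS for the five-point Laplacian, and let $\rho_0\ge3-2\sqrt2$. By Example~\ref{e:lap}, $\mu_{x,\omega}((\rho_0,1])$ equals
\[
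\frac2\pi\arcsin\frac{1-\rho_0}{2\sqrt{\rho_0}}\quad\mbox{on axis-parallel interfaces},\qquad\frac{\sqrt2}\pi\arccos\frac{2\rho_0}{1+\rho_0^2}\quad\mbox{on diagonal ones}.
\]
Suppose that the interface consists of axis-parallel segments of total length $\ell_1$ and diagonal segments of total length $\ell_2$. To halve the error at each step, the necessary and sufficient coarse dimension is asymptotically about $(0.230\,\ell_1+0.290\,\ell_2)\,n$. This does not depend on the cross points or on the order of the sweep.
\end{example}

The last result needs no flat patch and no Lipschitz condition.

\begin{corollary}\label{c:nonopt}
Let $\{A_n\}_n$ be an elliptic GLT sequence such that $\kappa(x,0)$ is singular for every $x\in D$. For each $(x,\omega)$ there are $c,C>0$ such that, for small $\lambda>0$,
\begin{equation}\label{edge}
c\lambda^{d-1}\le\mu_{x,\omega}((1-\lambda,1])\le C\lambda^{d-1}.
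\end{equation}
If the decompositions are asymptotically flat with $m\ne0$, and $X_n$ is $X_n^{AS}$, $X_n^{MS}$ or $X_n^{SMS}$, then for every fixed $\ell$
\[
\lim_{n\to\infty}\ \min_{\deg\phi\le\ell,\ \phi(0)=1}\ \max_l|\phi(\lambda_l(X_n))|=1 .
\]
So no polynomial acceleration of bounded degree is a contraction uniformly in $n$, in any norm.
\end{corollary}
\begin{proof}
Use the model problem from the proof of Lemma~\ref{l:trace}. By \eqref{AS}, the limit distribution of its AS eigenvalues in $[0,1)$ is a positive multiple of the image of $\mu_{x,\omega}$ under $\rho\mapsto1-\rho$. The upper bound in \eqref{edge} follows from Lemma~\ref{l:weyl}.

For the lower bound, fix a large $L$ and a unit vector $z$ in the kernel of $\kappa(x,0)$. Place $c(n/L)^{d-1}$ well separated bumps $\psi_0((k-k_\alpha)/L)z$ on the interface, away from the boundary. Each has energy at most $CL^{d-2}$, and its restriction to $\Gamma_n$ has squared norm at least $cL^{d-1}$. Estimate \eqref{tr} holds on this part of $\Gamma_n$ for the same reason as before. So \eqref{XZ} gives $\langle(X_n^{AS})^{-1}u,u\rangle_A\ge cL\|u\|_A^2$ on the span of the bumps. Thus $c(n/L)^{d-1}$ eigenvalues are at most $C/L$, which proves \eqref{edge}.

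By \eqref{edge}, $\MM$ charges every interval $(1-\lambda,1)$. So the support of the limit distribution in Theorem~\ref{t:main} has $0$ as an accumulation point. Each point of this support in $[0,1)$ is a limit of eigenvalues of $X_n$. Suppose that, along a subsequence, admissible polynomials $\phi_n$ are bounded by $\vartheta<1$ on the spectra. They are then bounded at $\ell+1$ separated points, so a further subsequence converges to a polynomial $\phi$. This polynomial satisfies $|\phi(0)|\le\vartheta$ and $\phi(0)=1$, a contradiction.
\end{proof}

\section{Conclusions and perspectives}\label{s:concl}

For elliptic GLT sequences and a fixed overlap, the symbol determines more than the cluster at $1$. Through the interface symbol, it determines the distribution of the outliers of the BJ/BGS/AS/MS preconditioned matrices, and with it the asymptotic size of optimal coarse spaces. Under F1--F3 we have also found the exact order of the worst-case PCG iteration count for corrections of any rank below $n^{d-1}$. The following questions remain open.
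\begin{enumerate}[leftmargin=*]
\item Condition E2 excludes operators of order higher than two, and E1 excludes fractional operators. Lemma~\ref{l:schur} is the main step that would need a new proof.
\item We have not treated non-Hermitian $A_n$, or restricted and optimized Schwarz methods. These are not built from orthogonal projectors alone, so the argument for \eqref{MS} does not apply directly.
\item The lower bound in Theorem~\ref{t:cg} uses one flat patch. For interfaces that are curved everywhere we have only the qualitative Corollary~\ref{c:nonopt}, and we do not know whether the same rate holds.
\item For variable coefficients, minimizing $\int_\Gamma\mu_{x,\omega(x)}((\rho_0,1])\dd\Ha$ among partitions with prescribed volumes is an anisotropic isoperimetric problem. Its solutions would indicate which decompositions need the smallest coarse spaces.
\end{enumerate}

\end{document}
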